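# A Young-Type Theorem for ADMM: Over-Relaxed Gauss–Seidel Proximity Algorithms Attain the Optimal Rate under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gauss–Seidel proximity algorithm of Chen, Shen, Suter and Xu, a linearized ADMM, for minimizing $f_1(A_1x)+f_2(A_2x)$ with closed proper convex $f_1,f_2$. Suppose that the optimality system has a solution and satisfies an error bound with constant $H$ on a ball containing the iterates. When each $A_i$ has orthonormal rows, we show that over-relaxing both blocks lowers the iteration count from $O(H^2\log(1/\varepsilon))$ to $O(H\log(1/\varepsilon))$. Only the parameters change, and they may be constant. No momentum, averaging or restart is used. This order is optimal among linear-span methods, whereas the Jacobi version has worst-case order at least $H^2$ for every choice of constant parameters. For arbitrary matrices, an explicit variant with four auxiliary vectors has the same rate. We also give a problem-independent parameter schedule which, up to logarithms, doubles the classical convergence exponent under a Hölder error bound. The results apply to L2-TV and L1-TV image deblurring.

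**Keywords:** proximity operator, ADMM, Gauss–Seidel method, successive over-relaxation, error bound, deblurring

## 1. INTRODUCTION

This paper concerns the problem

$$\min\{f_1(A_1x)+f_2(A_2x):x\in\mathbb R^n\},\tag{1}$$

in which $A_i\in\mathbb R^{m_i\times n}$ and each $f_i$ is a closed proper convex function with an inexpensive proximity operator. Total variation deblurring is a standard example. Chen, Shen, Suter and Xu [1] proposed the Gauss–Seidel scheme

$$\begin{cases}u^{k+1}=\operatorname{prox}_{\alpha_1f_1^*}\big(u^k+\alpha_1A_1(x^k-\beta(A_1^\top u^k+A_2^\top v^k))\big),\\ v^{k+1}=\operatorname{prox}_{\alpha_2f_2^*}\big(v^k+\alpha_2A_2(x^k-\beta(A_1^\top u^{k+1}+A_2^\top v^k))\big),\\ x^{k+1}=x^k-\gamma(A_1^\top u^{k+1}+A_2^\top v^{k+1}),\end{cases}\tag{2}$$

and proved its convergence for $\alpha_i\beta\|A_i\|^2<1$ and $0<\gamma\le\beta$. If $A_iA_i^\top=I$ and $\alpha_i\beta=1$, then (2) is the alternating direction method of multipliers (ADMM) for the dual of (1). Replacing $u^{k+1}$ by $u^k$ in the second line gives the *Jacobi scheme*, which for $\gamma=\beta$ is the Chambolle–Pock method [2]. In the experiments of [1], scheme (2) needed about half as many iterations as that method. No rate was given. This leaves open whether the Gauss–Seidel order is worth more than a constant factor.

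For consistently ordered positive definite linear systems, Young [3] answered the corresponding question. Gauss–Seidel alone gains a factor of two over Jacobi, but with over-relaxation it reduces the iteration count to about its square root. Similar gains are known for relaxed projections onto two subspaces [4] and for ADMM on quadratic consensus problems [5]. These results rest on eigenvalue computations, which are not available for (1).

For nonsmooth problems, the natural condition number is the constant $H$ in an error bound for the optimality system. The Chambolle–Pock method needs order $H^2\log(1/\varepsilon)$ iterations in the worst case [6]. The optimal order $H\log(1/\varepsilon)$ has been reached by restarting from averages [6–8] or by restarting anchored iterations [9, 10]. To our knowledge, no iteration with constant parameters has been shown to reach it on this class.

We show that scheme (2) itself does. Assume that the optimality system is solvable and that $A_iA_i^\top=I$. Take

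$$\alpha_1=\alpha_2=\frac1{\rho_k},\qquad\beta=2\rho_k-1,\qquad\gamma=\frac12.\tag{3}$$

The relaxation factor $\alpha_i\beta=2-1/\rho_k$ then lies in $[1,2)$, as in Young's method. If $\rho_k$ is constant or increases slowly, the iterates $z^k=(u^k,v^k,x^k)$ converge to a primal–dual solution $z^\infty$. If an error bound with constant $H$ and tolerance $\eta\ge0$ holds on a ball of radius proportional to an initial error $R$, then

$$\|z^k-z^\infty\|\le CR\exp\Big(-c\sum_{j<k}\frac{\rho_j}{(H+\rho_j)^2}\Big)+C\eta\tag{4}$$

with absolute constants $C,c>0$. The choice $\rho_k\equiv1$ gives the classical order $H^2$, and $\rho_k\equiv H$ gives the order $H$. One fixed schedule, $\rho_k\asymp k/\log^2k$, needs no knowledge of $H$ and no tests on the iterates. For every $\eta>0$, every solvable problem satisfies such an error bound with some finite $H$. For arbitrary matrices, (4) holds for an explicit variant of (2) that stores four more vectors. We also prove that the Jacobi scheme cannot improve on the order $H^2$ with constant parameters.

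The proof uses several known ideas. Testing a subgradient inequality at an extrapolated point comes from Nesterov's method. Li and Lin [11] combined it with momentum and a growing penalty to obtain an $O(1/k)$ nonergodic rate for an accelerated ADMM. That averages approach the solution set under an error bound is the basis of [6, 7]. Our treatment of general matrices adapts the dilation of O'Connor and Vandenberghe [12]. The new ingredient is an energy inequality for (2) whose dissipation charges the squared step length with weight $\rho_k$. Either the iterates move and the energy falls quickly, or they stay near their average, which is near a solution.

Section 2 describes the error bound and the algorithm, and Section 3 proves (4). Section 4 compares the method with existing ones and contains the lower bounds. Section 5 treats image deblurring, and Section 6 concludes.

## 2. DUAL FORMULATION: ERROR BOUND AND ALGORITHM

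All norms are Euclidean. For a closed proper convex function $\psi$, we write $\psi^*$ for its conjugate, $\partial\psi$ for its subdifferential, and $\operatorname{prox}_\psi(y)=\operatorname{argmin}_t\{\psi(t)+\frac12\|t-y\|^2\}$. The indicator function of a set $S$ is $\iota_S$. Put

$$w=(u,v),\quad z=(w,x),\quad g_i=f_i^*,\quad g(w)=g_1(u)+g_2(v),\quad A=\begin{bmatrix}A_1\\A_2\end{bmatrix}.$$

The dual of (1) is $\min\{g(w):A^\top w=0\}$. The optimality system is $0\in\mathcal M(z)$, where

$$\mathcal M(z)=(\partial g(w)-Ax)\times\{A^\top w\}$$

is maximal monotone. **We assume throughout that $Z=\mathcal M^{-1}(0)$ is nonempty.** This set is closed and convex. For $(\bar w,\bar x)\in Z$, the point $\bar x$ solves (1), and $g(\bar w)$ equals the dual optimal value $g_{\min}$.

Let $\operatorname{res}(z)=\operatorname{dist}(0,\mathcal M(z))\in[0,\infty]$. For $H\ge1$ and $\eta\ge0$, we say that $\mathrm{EB}(H,\eta)$ holds on a set $\Omega$ if

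$$\operatorname{dist}(z,Z)\le H\operatorname{res}(z)+\eta\qquad(z\in\Omega).$$

For $\eta=0$ this is metric subregularity. Additive tolerances of this kind are used in [13].

**Proposition 2.1.** *Let $\Omega$ be a closed ball.*

(i) *For every $\eta>0$, $\mathrm{EB}(H,\eta)$ holds on $\Omega$ for some $H$.*

(ii) *If $f_1,f_2$ are piecewise linear-quadratic, then $\mathrm{EB}(H,0)$ holds on $\Omega$ for some $H$.*

(iii) *If $f_1,f_2$ are semialgebraic, there are $L_0>0$ and $\tau\in(0,1)$ with*

$$\operatorname{dist}(z,Z)\le L_0\operatorname{res}(z)^\tau\qquad(z\in\Omega).\tag{5}$$

*Any bound of the form (5) implies $\mathrm{EB}(\max\{1,L_0^{1/\tau}\eta^{1-1/\tau}\},\eta)$ on $\Omega$ for all $\eta>0$.*

PROOF. If (i) fails, there are $z_j\in\Omega$ with $\operatorname{res}(z_j)\to0$ and $\operatorname{dist}(z_j,Z)>\eta$. This contradicts the closedness of the graph of $\mathcal M$.

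In case (ii), that graph is a finite union of polyhedra [14, 11.14 and 12.30]. By Robinson's theorem [15], there are $L_0,\delta>0$ such that $\operatorname{dist}(z,Z)\le L_0\operatorname{res}(z)$ whenever $\operatorname{res}(z)\le\delta$. The remaining points are covered because $\Omega$ is bounded.

In case (iii), the functions $\operatorname{dist}(z,Z)$ and $\phi(z)=\|z-(I+\mathcal M)^{-1}z\|$ are continuous and semialgebraic, and they have the same zeros. The Łojasiewicz inequality [16, Corollary 2.6.7] bounds an integer power of the first by a multiple of the second on $\Omega$. We may take this power to be at least two. Since $\phi\le\operatorname{res}$, we obtain (5). For the last claim, if $d=\operatorname{dist}(z,Z)>\eta$, then $d=d^{1/\tau}d^{1-1/\tau}\le L_0^{1/\tau}\operatorname{res}(z)\,\eta^{1-1/\tau}$. □

Call a sequence $(\rho_k)$ *admissible* if

$$\rho_0\ge1,\qquad0\le\delta_k:=\rho_{k+1}-\rho_k\le\frac1{32},\qquad\sum_{k\ge0}\frac{\delta_k^2}{\rho_k}\le\frac1{100}.\tag{6}$$

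Every constant sequence $\rho_k\equiv\rho\ge1$ is admissible.

---

**Algorithm A** Over-Relaxed Gauss–Seidel Method ($A_1A_1^\top=I$, $A_2A_2^\top=I$)

**Initialization:** an admissible sequence $(\rho_k)$; a point $z^0$, with $w^0\in\operatorname{dom}g$ if $\rho_0>1$.

**repeat** ($k\ge0$): perform one step of (2) with the parameters (3).

---

The condition on $w^0$ is harmless, since $w^1\in\operatorname{dom}g$ for every starting point.

## 3. OVER-RELAXATION OF THE GAUSS–SEIDEL METHOD AND ITS CONVERGENCE ANALYSIS

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Constants with a subscript are fixed. We first analyze Algorithm A and then remove the assumption $A_iA_i^\top=I$.

Put

$$\nu_k=\rho_k-1,\qquad r^k=A^\top w^k,\qquad h^k=A_1^\top u^{k+1}+A_2^\top v^k.$$

Since each $A_i^\top$ is an isometry,

$$\|u^{k+1}-u^k\|=\|h^k-r^k\|,\qquad\|v^{k+1}-v^k\|=\|r^{k+1}-h^k\|,\qquad x^{k+1}-x^k=-\tfrac12r^{k+1}.\tag{7}$$

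As $\beta=\rho_k+\nu_k$, the optimality conditions of the two proximity steps read

$$s^k:=(A_1p^k,A_2q^k)\in\partial g(w^{k+1}),\qquad p^k=x^k-\nu_kr^k-\rho_kh^k,\qquad q^k=x^k-\nu_kh^k-\rho_kr^{k+1}.\tag{8}$$

Fix $\bar z\in Z$. For a point $z$, write

$$\xi=x-\bar x,\qquad a=A_1^\top(u-\bar u),\qquad b=A_2^\top(v-\bar v),\qquad r=a+b=A^\top w,$$

and let $G(w;\bar z)=g(w)-g_{\min}-\langle\bar x,A^\top w\rangle$. Then $G\ge0$, because $A\bar x\in\partial g(\bar w)$. With the convention $0\cdot\infty=0$, define the energy

$$\begin{aligned}E_\nu(z)&=\|\xi\|^2+\tfrac12\|b\|^2+\nu\langle b-\xi,r\rangle+\nu^2\|r\|^2+\nu G(w;\bar z)\\&=\|\xi-\tfrac\nu2r\|^2+\tfrac12\|b+\nu r\|^2+\|\tfrac\nu2r\|^2+\nu G(w;\bar z).\end{aligned}$$

We have $b-\xi=(b+\nu r)-(\xi-\frac\nu2r)-3(\frac\nu2r)$. The two expressions for $E_\nu$ and the Cauchy–Schwarz inequality therefore give

$$\|\xi\|+\|b\|+\nu\|r\|\le C\sqrt{E_\nu},\qquad\|b-\xi\|^2\le12E_\nu,\qquad E_\nu\le2\big(\|\xi\|^2+\|b\|^2+\nu^2\|r\|^2\big)+\nu G.\tag{9}$$

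Define the dissipation $D_k$ by

$$\Delta_k=\langle s^k-A\bar x,w^{k+1}-\bar w\rangle,\qquad D_k=\Delta_k+\frac{\rho_k}4\big(\|h^k\|^2+\|r^{k+1}\|^2\big).$$

By (8), $\Delta_k\ge G(w^{k+1};\bar z)\ge0$. Finally, let

$$\pi_k=\prod_{j<k}\Big(1+\frac{48\delta_j^2}{\rho_j}\Big),\qquad W_k(\bar z)=\frac{E_{\nu_k}(z^k)}{\pi_k}.$$

Condition (6) gives $1\le\pi_k\le2$.

**Lemma 3.1.** *For every $\bar z\in Z$ and $k\ge0$,*

$$W_{k+1}(\bar z)+\tfrac14D_k\le W_k(\bar z).\tag{10}$$

PROOF. We omit the index $k$ and mark the index $k+1$ by a plus sign. Note that $h=a^++b$. Consider the extrapolated vectors

$$\hat a=a^++\nu(a^+-a)=\rho h-\nu r-b,\qquad\hat b=b^++\nu(b^+-b)=\rho r^+-\nu h-a^+,$$

whose sum is $\rho r^+-\nu r$. Since $s-A\bar x$ is a subgradient of $G$ at $w^+$,

$$\Sigma:=\langle p-\bar x,\hat a\rangle+\langle q-\bar x,\hat b\rangle=\Delta+\nu\langle s-A\bar x,w^+-w\rangle\ge\Delta+\nu G(w^+)-\nu G(w).\tag{11}$$

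On the other hand, (8) gives

$$-\Sigma=-\langle\xi,\rho r^+-\nu r\rangle+\langle\nu r+\rho h,\hat a\rangle+\langle\nu h+\rho r^+,\hat b\rangle.$$

Let $X=\|\xi\|^2-\nu\langle\xi,r\rangle$ and $Y=\frac12\|b\|^2+\nu\langle b,r\rangle+\nu^2\|r\|^2$. Define $X^+,Y^+$ at $z^+$ with the same $\nu$. Because $\xi^+=\xi-\frac12r^+$, the first term of $-\Sigma$ equals $X^+-X-\frac\beta4\|r^+\|^2$. Using $\rho^2-\nu^2=\rho+\nu$, $a^++b=h$ and $a^+=r^+-b^+$, the other two terms add up to

$$\rho\|h\|^2+\rho\nu\|r^+\|^2-\nu^2\|r\|^2-\nu\langle r,b\rangle+\rho\langle r^+,b^+\rangle-\langle h,b\rangle.$$

Since $r^+-b^+=h-b$, we have

$$\langle r^+,b^+\rangle-\langle h,b\rangle=\tfrac12\big(\|r^+\|^2+\|b^+\|^2-\|h\|^2-\|b\|^2\big).$$

Hence those two terms add up to $Y^+-Y+\frac\beta2(\|h\|^2+\|r^+\|^2)$. Now $E_\nu=X+Y+\nu G$ and $\beta\ge\rho$, so (11) yields

$$E_\nu(z^+)+D\le E_\nu(z).\tag{12}$$

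It remains to replace $\nu$ by $\nu+\delta$. By Young's inequality, (9) and $\delta\le1/32$,

$$\begin{aligned}E_{\nu+\delta}(z^+)-E_\nu(z^+)&=\delta\langle b^+-\xi^+,r^+\rangle+\delta(2\nu+\delta)\|r^+\|^2+\delta G(w^+)\\&\le\frac{48\delta^2}\rho E_\nu(z^+)+\frac\rho{16}\|r^+\|^2+\frac\rho{16}\|r^+\|^2+\frac\Delta2\\&\le\frac{48\delta^2}\rho E_\nu(z^+)+\frac D2.\end{aligned}$$

Together with (12), this gives $E_{\nu+\delta}(z^+)\le(1+48\delta^2/\rho)E_\nu(z)-D/2$. Divide by $\pi_{k+1}\le2$. □

We record two consequences. First, (9), (10) and $\|r^{j+1}\|^2\le4D_j$ show that

$$\sum_{i\ge k}D_i\le4W_k(\bar z),\qquad\nu_j\|r^j\|+\|z^{j+1}-\bar z\|\le C\sqrt{W_k(\bar z)}\qquad(j\ge k).\tag{13}$$

Second, we can change the reference solution. For $\bar z'\in Z$ we have $G(w;\bar z')=G(w;\bar z)+\langle\bar x-\bar x',A^\top w\rangle$. Moreover, $\nu_{l+1}\le\rho_l$, so $\nu_{l+1}\|r^{l+1}\|\le2\sqrt{\rho_lD_l}$. With $D_l$ taken relative to $\bar z$, the last inequality of (9) gives

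$$W_{l+1}(\bar z')\le2\|z^{l+1}-\bar z'\|^2+9\rho_lD_l+2\|\bar z-\bar z'\|\sqrt{\rho_lD_l}.\tag{14}$$

The next lemma concerns averages over a window. They occur only in the analysis.

**Lemma 3.2.** *Let $T\ge2\rho_k$ be an integer and $\mathcal J=\{k,\dots,k+T-1\}$. Let $\tilde w,\tilde p,\tilde q$ be the averages of $w^{j+1},p^j,q^j$ over $j\in\mathcal J$, and put $\tilde z=(\tilde w,\tilde q)$. For $\bar z\in Z$, set*

$$W=W_k(\bar z),\qquad S=\sum_{j\in\mathcal J}D_j,\qquad L=\sqrt{TS/\rho_k}.$$

*Then the following hold.*

(a) $\|\tilde z-z^{l+1}\|\le CL$ *for every $l\in\mathcal J$.*

(b) $\|\tilde z-\bar z\|\le C_*\sqrt W$ *for an absolute constant $C_*$.*

(c) *For $0<H\le T$, the point $z'=(I+H\mathcal M)^{-1}\tilde z$ satisfies $\|z'-\tilde z\|^2\le C(W+L^2)H/T$.*

PROOF. For $j\in\mathcal J$ we have $\rho_k\le\rho_j\le\rho_k+T/32\le T$. Put $t_j=\|h^j\|+\|r^{j+1}\|$. Then $\rho_jt_j^2\le8D_j$, so

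$$\sum_{j\in\mathcal J}t_j\le3L.\tag{15}$$

By (7), the points $z^{k+1},\dots,z^{k+T}$ are within $CL$ of one another. By (8), $\|q^j-x^{j+1}\|\le\rho_jt_j$. The average of these numbers is at most $3L$, which proves (a). Since $\rho_jt_j\le\sqrt{8TD_j}$, their average is also at most $\sqrt{8S}$. Together with (13), this proves (b).

For (c), let $N=\sqrt W+L$ and $\tilde s=(A_1\tilde p,A_2\tilde q)$. From (8),

$$p^j-q^j=(\nu_{j+1}r^{j+1}-\nu_jr^j)+(1-\delta_j)r^{j+1}-h^j.$$

The first part telescopes. By (13) and (15), the vector $e=(\tilde s-A\tilde q,\ A^\top\tilde w)$ therefore satisfies $\|e\|\le CN/T$.

Let $s'\in\partial g(w')$. We average the monotonicity inequalities $\langle s'-s^j,w'-w^{j+1}\rangle\ge0$, as in the transportation formula of [17]. This gives $\langle s'-\tilde s,w'-\tilde w\rangle\ge-\epsilon$, where

$$\epsilon=\frac1T\sum_{j\in\mathcal J}\langle s^j-\tilde s,w^{j+1}-\tilde w\rangle=\frac1T\sum_{j\in\mathcal J}\Delta_j-\langle e,\tilde z-\bar z\rangle\le\frac{CN^2}T.$$

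The last step uses (13) and (b).

Now take $z'=(w',x')$ as in (c). Then $e':=(\tilde z-z')/H=(s'-Ax',A^\top w')$ for some $s'\in\partial g(w')$. The terms containing $A$ cancel in the identity

$$\langle e'-e,z'-\tilde z\rangle=\langle s'-\tilde s,w'-\tilde w\rangle\ge-\epsilon.$$

Thus $d=\|z'-\tilde z\|$ satisfies $d^2\le H\epsilon+H\|e\|d$. It follows that $d^2\le2H\epsilon+H^2\|e\|^2\le CN^2H/T$. □

Fix $z^*=(w^*,x^*)\in Z$ and define

$$R^2=2\|z^0-z^*\|^2+2\nu_0^2\|A^\top w^0\|^2+\nu_0G(w^0;z^*),\qquad\Omega=\{z:\|z-z^*\|\le C_*R\}.\tag{16}$$

By (9), $W_0(z^*)\le R^2$. If $\rho_0=1$, then simply $R=\sqrt2\,\|z^0-z^*\|$. Let $W_k^*=\inf_{\bar z\in Z}W_k(\bar z)$.

**Lemma 3.3.** *There are absolute constants $C_0\ge2$ and $C_1\ge1$ with the following property. Suppose that $\mathrm{EB}(H,\eta)$ holds on $\Omega$. For every $k\ge0$ and every integer $T\ge C_0(H+\rho_k)$,*

$$W_{k+T}^*-2C_1\eta^2\le\frac{1+\kappa/2}{1+\kappa}\big(W_k^*-2C_1\eta^2\big),\qquad\kappa=\frac{\rho_k}{4C_1T}.$$

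PROOF. Take any $\bar z\in Z$ and use the notation of Lemma 3.2. The point $\tilde z$ does not depend on $\bar z$, so part (b) applied to $z^*$ shows that $\tilde z\in\Omega$. The resolvent is nonexpansive and fixes $z^*$. Hence $z'\in\Omega$ as well.

With $d=\|z'-\tilde z\|$, we have $\operatorname{res}(z')\le d/H$. The error bound at $z'$ gives $\operatorname{dist}(\tilde z,Z)\le2d+\eta$. Let $\bar z'$ be the projection of $\tilde z$ onto $Z$. Then $\|\bar z'-\bar z\|\le\|\tilde z-\bar z\|\le C_*\sqrt W$.

Choose $l\in\mathcal J$ with $D_l\le S/T$. Then $\rho_lD_l\le S\le L^2$. From (10), (14) and parts (a) and (c),

$$W_{k+T}^*\le W_{l+1}(\bar z')\le C\Big(L^2+\frac HTW+\eta^2+L\sqrt W\Big).$$

Taking $C_0$ large and applying Young's inequality to the last term, we obtain

$$W_{k+T}^*\le\tfrac12W+C_1(L^2+\eta^2).\tag{17}$$

On the other hand, (10) gives

$$W_{k+T}^*\le W-\frac S4=W-\kappa C_1L^2.\tag{18}$$

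Adding $\kappa$ times (17) to (18) eliminates $L$:

$$(1+\kappa)W_{k+T}^*\le(1+\kappa/2)W+\kappa C_1\eta^2.$$

Take the infimum over $\bar z$ and rearrange. □

We can now prove the main result.

**Theorem 3.4.** *Let $f_1,f_2$ be closed, proper and convex, let $Z\ne\emptyset$, and let $A_iA_i^\top=I$ for $i=1,2$. Let $(z^k)$ be generated by Algorithm A, and let $R,\Omega$ be given by (16).*

(i) *The sequence $(z^k)$ converges to a point $z^\infty\in Z$.*

(ii) *If $\mathrm{EB}(H,\eta)$ holds on $\Omega$, then for all $k\ge1$,*

$$\|z^k-z^\infty\|\le CR\exp\Big(-c\sum_{j=0}^{k-1}\frac{\rho_j}{(H+\rho_j)^2}\Big)+C\eta.$$

PROOF. (i) Take $\bar z=z^*$. By (6) we have $\sum1/\rho_k=\infty$, and by (13) we have $\sum D_k<\infty$. Hence $\rho_l(D_{l-1}+D_l)\to0$ along a subsequence. Along it, $\nu_lr^l$, $\rho_lh^l$ and $\rho_lr^{l+1}$ tend to zero. So do $p^l-x^{l+1}$ and $q^l-x^{l+1}$, and (8) gives $\operatorname{res}(z^{l+1})\to0$.

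The iterates are bounded and $\mathcal M$ has a closed graph, so a further subsequence of $(z^{l+1})$ converges to some $z^\infty\in Z$. By (14), $W_{l+1}(z^\infty)\to0$ along that subsequence. By (10) the whole sequence $W_k(z^\infty)$ tends to zero, and (13) gives $z^k\to z^\infty$.

(ii) Define

$$k_0=0,\qquad k_{i+1}=k_i+\lceil C_0(H+\rho_{k_i})\rceil,\qquad\theta_i=\frac{\rho_{k_i}}{H+\rho_{k_i}}\le1.$$

The factor in Lemma 3.3 for the $i$th window is at most $e^{-c\theta_i}$. Therefore

$$W_{k_m}^*\le R^2\exp\big(-c(\theta_0+\dots+\theta_{m-1})\big)+2C_1\eta^2.\tag{19}$$

Given $k\ge1$, choose $m$ with $k_m\le k-1<k_{m+1}$. By (13), both $z^k$ and $z^\infty$ lie within $C\sqrt{W_{k_m}(\bar z)}$ of each $\bar z\in Z$. Hence $\|z^k-z^\infty\|\le C\sqrt{W_{k_m}^*}$.

For $k_i\le j<k_{i+1}$, the monotonicity of $(\rho_j)$ gives $\rho_j/(H+\rho_j)^2\le\theta_{i+1}/(H+\rho_{k_i})$. Thus

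$$\sum_{j<k}\frac{\rho_j}{(H+\rho_j)^2}\le2C_0(\theta_1+\dots+\theta_{m+1})\le2C_0(\theta_0+\dots+\theta_{m-1}+2).$$

Combining this with (19) proves (ii). □

**Corollary 3.5.** *Assume the setting of Theorem 3.4.*

(a) **Constant parameters.** *Let $\rho_k\equiv\rho\in[H,2H]$. If $\mathrm{EB}(H,\eta)$ holds on $\Omega$, then*

$$\|z^k-z^\infty\|\le CRe^{-ck/H}+C\eta\qquad(k\ge1).\tag{20}$$

*If $\mathrm{EB}(H,0)$ holds only in a neighborhood of $z^\infty$, we still have $\limsup_k\|z^k-z^\infty\|^{1/k}\le e^{-c/H}$.*

(b) **Warm-up.** *Let $\rho_k=\min\{H,(1+k/(1000\sqrt H))^2\}$. If $\mathrm{EB}(H,\eta)$ holds on $\Omega$, then (20) holds with $R=\sqrt2\,\|z^0-z^*\|$. In particular, $\Omega$ does not depend on $H$.*

(c) **A universal schedule.** *Let*

$$\rho_k=1+\frac k{200\log^2(k+8)}.\tag{21}$$

*For every pair $(H,\eta)$ such that $\mathrm{EB}(H,\eta)$ holds on $\Omega$,*

$$\|z^k-z^\infty\|\le CRe^{-c\log^2k}+C\eta\qquad\text{whenever }k\ge400H\log^2(k+8).$$

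*If (5) holds on $\Omega$, then $\|z^k-z^\infty\|=O\big((k^{-1}\log^2k)^{\tau/(1-\tau)}\big)$.*

PROOF. The first claim of (a) is immediate. For the second, apply the theorem from a late iterate with $z^*=z^\infty$. The corresponding value of $R$ tends to zero, since $z^k\to z^\infty$ and $W_k(z^\infty)\to0$.

In (b), put $t=1/(1000\sqrt H)$. Then $\delta_k\le2t\sqrt H=1/500$ and $\delta_k\le3t\sqrt{\rho_k}$. At most $1000H$ increments are nonzero, so $\sum\delta_k^2/\rho_k\le9/1000$. The schedule is thus admissible, and the sum in Theorem 3.4 is at least $(k-1000H-1)/(4H)$.

In (c), differentiation gives $0\le\delta_k\le1/(200\log^2(k+8))$. Hence

$$\sum_k\frac{\delta_k^2}{\rho_k}\le\frac1{800^2}+\frac1{200}\sum_{k\ge1}\frac1{k\log^2(k+8)}<\frac1{100},$$

because the last series is at most $\frac14\sum_{k\le8}k^{-1}+1/\log8<1.2$. If $k\ge400H\log^2(k+8)$ and $k/2\le j<k$, then $H\le\rho_j\le k/(100\log^2(k+8))$. These indices contribute at least $\log^2k$ to the sum in Theorem 3.4. Under (5), use Proposition 2.1(iii) with $\eta$ chosen so that $H=k/(400\log^2(k+8))$. □

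Under a Hölder error bound with exponent $\tau$, the classical estimate for averaged iterations such as ADMM has exponent $\tau/(2(1-\tau))$ [18]. Part (c) doubles it, up to logarithms, without using $\tau$ or $L_0$.

We now turn to general matrices. After rescaling $A_i$ and the argument of $f_i$, we may assume $\|A_i\|\le1$. Put $P_i=I-A_iA_i^\top\succeq0$.

---

**Algorithm B** Over-Relaxed Gauss–Seidel Method for General Matrices

**Initialization:** $(\rho_k)$ and $z^0$ as in Algorithm A; $\breve u=u^0$, $\breve v=v^0$, $\lambda_1=0$, $\lambda_2=0$.

**repeat** ($k\ge0$): with $\alpha=1/\rho_k$ and $\beta=2\rho_k-1$, update in the following order.

$$\begin{aligned}u&\leftarrow\operatorname{prox}_{\alpha g_1}\big(u+\alpha A_1(x-\beta A^\top w)+\alpha P_1(\lambda_1-\beta(u-\breve u))\big),\\ \breve v&\leftarrow\breve v-\alpha(\lambda_2-\beta(v-\breve v)),\\ v&\leftarrow\operatorname{prox}_{\alpha g_2}\big(v+\alpha A_2(x-\beta A^\top w)+\alpha P_2(\lambda_2-\beta(v-\breve v))\big),\\ \breve u&\leftarrow\breve u-\alpha(\lambda_1-\beta(u-\breve u)),\\ x&\leftarrow x-\tfrac12A^\top w,\qquad\lambda_1\leftarrow\lambda_1-\tfrac12(u-\breve u),\qquad\lambda_2\leftarrow\lambda_2-\tfrac12(v-\breve v).\end{aligned}$$

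Each line uses the most recent values, with $w=(u,v)$.

---

An iteration costs two proximity evaluations and a fixed number of products with $A_i$ and $A_i^\top$. If $P_1=P_2=0$, it reduces to Algorithm A.

**Theorem 3.6.** *Let $f_1,f_2$ be closed, proper and convex, let $Z\ne\emptyset$, and let $\|A_1\|,\|A_2\|\le1$. Then the conclusions of Theorem 3.4 and Corollary 3.5 hold for the iterates $z^k=(u^k,v^k,x^k)$ of Algorithm B, under the same error bounds and with different absolute constants.*

PROOF. Consider the instance of (1) with unknown $\hat x=(x,y_1,y_2)$ and data

$$\hat A_1\hat x=(A_1x+P_1^{1/2}y_1,\ y_2),\qquad\hat A_2\hat x=(A_2x+P_2^{1/2}y_2,\ y_1),\qquad\hat f_i(t,y)=f_i(t)+\iota_{\{0\}}(y).$$

Then $\hat A_i\hat A_i^\top=I$. The two dual blocks are $(u,\zeta_2)$ and $(v,\zeta_1)$, and $\hat f_i^*$ equals $g_i$, with no dependence on $\zeta$. Put $P=\operatorname{diag}(P_1,P_2)$, $y=(y_1,y_2)$ and $\zeta=(\zeta_1,\zeta_2)$. Up to order, the components of the lifted optimality operator are

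$$\partial g(w)-Ax-P^{1/2}y,\qquad-y,\qquad A^\top w,\qquad P^{1/2}w+\zeta.$$

Its zero set $\hat Z$ consists of the points with $z\in Z$, $y=0$ and $\zeta=-P^{1/2}w$.

Substitute $y_i=P_i^{1/2}\lambda_i$ and $\zeta=-P^{1/2}(\breve u,\breve v)$. Then Algorithm B generates the iterates of Algorithm A for the lifted problem. Initially $y=0$ and $P^{1/2}w+\zeta=0$. Also, the lifted vector $b$, taken relative to the lift of $z^*$, has norm at most $\|w^0-w^*\|$. By (9), the initial lifted energy is at most $R^2$. This is the only property of $R$ used in the proof of Theorem 3.4.

Let $\hat z$ be a lifted point with $z\in\Omega$ and residual $t$. Then $\|y\|\le t$, $\|P^{1/2}w+\zeta\|\le t$ and $\operatorname{res}(z)\le2t$. Under $\mathrm{EB}(H,\eta)$,

$$\operatorname{dist}(\hat z,\hat Z)\le2\operatorname{dist}(z,Z)+2t\le6Ht+2\eta.$$

So the lifted problem satisfies $\mathrm{EB}(6H,2\eta)$ on the ball of radius $C_*R$ about the lift of $z^*$. Apply Theorem 3.4 to it, and note that $(6H+\rho)^2\le36(H+\rho)^2$. The proof of Corollary 3.5 then applies to the lifted iterates. □

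## 4. CONNECTIONS TO EXISTING ALGORITHMS

### 4.1. Connection to the Jacobi and Unrelaxed Gauss–Seidel Schemes

Both the Gauss–Seidel order and the over-relaxation are needed. Given $H\ge1$, put $\kappa=1-H^{-2}$ and consider

$$A_1=(1,0),\qquad A_2=(\kappa,\sqrt{1-\kappa^2}),\qquad f_1=f_2=\iota_{\{0\}}.\tag{22}$$

Here $g=0$ and $Z=\{0\}$. The smallest singular value of $A$ is $1/H$, so $\mathrm{EB}(H,0)$ holds everywhere. Both schemes are linear iterations on $\mathbb R^4$. Let $\varrho$ denote the spectral radius.

**Proposition 4.1.** *Consider (22) with arbitrary constant parameters $\alpha_1,\alpha_2,\beta,\gamma>0$.*

(i) *The Jacobi scheme has $\varrho^2\ge1-4/H^2$.*

(ii) *If $\alpha_1\beta,\alpha_2\beta\le2-1/\rho$ for some $\rho\ge1$, then scheme (2) has $\varrho^2\ge1-8\rho/H^2$.*

(iii) *Algorithm A with $\rho_k\equiv\rho$ has $1-\varrho^2\le32\rho/(H+\rho)^2$.*

PROOF. Put $\omega_i=\alpha_i\beta$ and $\sigma=1-\kappa^2\le2/H^2$. Let $\chi=1$ for scheme (2) and $\chi=0$ for the Jacobi scheme. We look for solutions $z^k=\lambda^kz$ with $\lambda\ne1$. The last line of (2) gives $x=-\gamma\lambda(\lambda-1)^{-1}A^\top w$. Define $t$ by

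$$t(\lambda-1)^2=(\lambda-1)+(\gamma/\beta)\lambda.\tag{23}$$

The other two lines become

$$(t+\omega_1^{-1})u+\kappa tv=0,\qquad\kappa(t+\chi)u+(t+\omega_2^{-1})v=0.$$

They have a nonzero solution exactly when

$$\sigma t^2+(\omega_1^{-1}+\omega_2^{-1}-\chi\kappa^2)t+(\omega_1\omega_2)^{-1}=0.\tag{24}$$

For each root $t$ of (24), the two roots $\lambda$ of (23) differ from $1$ and are eigenvalues. Their product is $1+1/t$, so $\varrho^2\ge|1+1/t|$.

(i) For $\chi=0$ the roots are real and satisfy $t_1\le t_2<0$. Moreover,

$$\frac{4t_1}{t_2}\ge\frac{(t_1+t_2)^2}{t_1t_2}\ge\frac4\sigma.$$

If $|t_2|\le1/2$, then $\varrho\ge1$. Otherwise $|t_1|\ge1/(2\sigma)$, and so $\varrho^2\ge1-2\sigma$.

(ii) The middle coefficient in (24) exceeds $1/(2\rho)$. Hence some root has $|t|\ge1/(4\rho\sigma)$, and $\varrho^2\ge1-4\rho\sigma$.

(iii) We use Kahan's determinant argument for over-relaxation. The three partial steps of (2) have determinants $1-\omega_1$, $1-\omega_2$ and $1$, so $\varrho^2\ge1-1/\rho$. With (ii), this gives $1-\varrho^2\le\min\{8\rho/H^2,1/\rho\}\le32\rho/(H+\rho)^2$. □

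The case $\rho=1$ of (ii) covers the parameter range of [1], and also classical ADMM with any penalty and any multiplier step. Part (iii) shows that, for constant $\rho$, the dependence on $\rho$ and $H$ in Theorem 3.4 is sharp.

Part (i) also explains why Algorithm B modifies (2). Put both rows of (22), divided by $\sqrt2$, into the first block, and let the second block be zero. Then (2) is a Jacobi scheme, and no constant parameters accelerate it.

### 4.2. Connection to the Chambolle–Pock Method

The following comparison holds on each individual problem.

**Proposition 4.2.** *Let $\|A_1\|,\|A_2\|\le1$. Suppose that $N\ge1$ steps of the Jacobi scheme with $\alpha_1=\alpha_2=\beta=\gamma=1/2$ bring every point of $\Omega$ within distance $\eta$ of $Z$. Then $\mathrm{EB}(N,\eta)$ holds on $\Omega$.*

PROOF. The scheme can be written as $Q(z^k-z^{k+1})\in\mathcal M(z^{k+1})$, where $Q=\operatorname{diag}(2I-\frac12AA^\top,2I)\succeq I$. By the monotonicity of $\mathcal M$, the numbers $\|z^{k+1}-z^k\|_Q$ are nonincreasing, and the first is at most $\operatorname{res}(z^0)$. Hence $\|z^N-z^0\|\le N\operatorname{res}(z^0)$. □

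In this situation, Algorithm B with the warm-up for $H=N$ reaches accuracy $C\eta$, for $\eta>0$, in $O(N\log(2+R/\eta))$ steps. In this sense it never loses more than a logarithmic factor to the Chambolle–Pock method with these steps. On (22) it gains a factor of order $H$.

### 4.3. Connection to the Alternating Direction Method of Multipliers

Let $A_1,A_2$ be arbitrary. Consider ADMM for the dual problem, with penalty $2\rho_k-1$ and multiplier step $1/2$, and *subtract* the proximal terms

$$\frac{\nu_k}2\|A_1^\top(u-u^k)\|^2\qquad\text{and}\qquad\frac{\nu_k}2\|A_2^\top(v-v^k)\|^2$$

from its two subproblems. Each subproblem keeps the usual ADMM form, now with penalty $\rho_k$.

Suppose that the subproblems are solvable. Their optimality conditions are (8). With $F_i=f_i\circ A_i$, these imply $p^k\in\partial F_1^*(A_1^\top u^{k+1})$ and $q^k\in\partial F_2^*(A_2^\top v^{k+1})$. Thus $(A_1^\top u^k,A_2^\top v^k,x^k)$ is the sequence of Algorithm A for $\min\{F_1(x)+F_2(x)\}$, with identity matrices. Theorem 3.4 applies to it, with the error bound of that problem. The gain therefore requires no change in the form of the ADMM subproblems and no extra stored iterates.

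Indefinite proximal terms have been used before to lengthen steps. He, Ma and Yuan [19] showed that, with the standard multiplier step, the proximal coefficient of the second block can be reduced by any factor above $3/4$. Here the factor $\rho_k/(2\rho_k-1)$ approaches $1/2$ in both blocks, while $\gamma/\beta$ becomes small. This modification differs from the customary over-relaxed ADMM, which relaxes the Douglas–Rachford operator.

### 4.4. Connection to Restarted Methods

The order $H\log(1/\varepsilon)$ agrees with that of the restarted methods [6–10]. Its optimality for bilinear problems is shown in [6]. The classical chain construction proves it within the class of Theorem 3.4.

Call a method *linear-span* if it starts from zero and uses only linear combinations, proximity operators of multiples of $f_i$ and $g_i$, and products with $A_i$ and $A_i^\top$.

**Proposition 4.3.** *For every $H\ge2$ and $k\ge1$, there is an instance of (1) with $A_iA_i^\top=I$, a unique solution $x^*$, and $\mathrm{EB}(H,0)$ everywhere, with the following property. After at most $k$ products with $A_1$ or $A_2$, every linear-span method has*

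$$\|x-x^*\|\ge2^{-1/2}(1-\sqrt2/H)^{k+1}\|x^*\|.$$

PROOF. Let $n=2k+2$ and $\theta=1-\sqrt2/H$. Let $M$ have the rows $e_1^\top$ and $(e_j-\theta e_{j-1})^\top/\sqrt{1+\theta^2}$ for $2\le j\le n$. Its odd rows form $A_1$ and its even rows form $A_2$. Each family is orthonormal. Take for $f_1,f_2$ the indicator functions that express $Mx=e_1$.

The smallest singular value of $M$ is at least $(1-\theta)/\sqrt2=1/H$, which gives the error bound. The solution is $x_j^*=\theta^{j-1}$.

Index the dual coordinates by the rows of $M$. The proximity operators can create only a first coordinate. A product with $A_i^\top$ does not increase the largest index in the support, and a product with $A_i$ increases it by at most one. Hence $x_j=0$ for $j>k+1$. Summing the two geometric series gives the bound. □

## 5. APPLICATIONS TO IMAGE DEBLURRING

Let $x\in\mathbb R^n$ be an image and $b_{\rm obs}$ the observed data. Let $K$ be a blurring matrix with $\|K\|\le1$ and $K\mathbf 1\ne0$. Let $B$ be the discrete gradient of [1], so that $\|B\|^2\le8$ and $\ker B$ consists of the constant images. The total variation is $\psi(Bx)$. Here $\psi$ is the sum of the Euclidean norms of the pixel gradients in the isotropic case, and the $\ell_1$ norm in the anisotropic case. For a regularization parameter $\mu>0$, take

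$$A_1=K,\qquad A_2=B/\sqrt8,\qquad f_2=\sqrt8\,\mu\psi.$$

For the **L2-TV model**, $f_1=\frac12\|\cdot-b_{\rm obs}\|^2$ and $\operatorname{prox}_{\alpha g_1}(u)=(u-\alpha b_{\rm obs})/(1+\alpha)$. For the **L1-TV model**, $f_1=\|\cdot-b_{\rm obs}\|_1$ and $\operatorname{prox}_{\alpha g_1}(u)$ clips the entries of $u-\alpha b_{\rm obs}$ to $[-1,1]$. In both models, $\operatorname{prox}_{\alpha g_2}$ is the projection onto a product of discs or intervals of radius $\sqrt8\,\mu$. Every step of Algorithm B is therefore explicit.

**Corollary 5.1.** *For either model, Algorithm B converges to a primal–dual solution. Moreover, with $\Omega$ as in (16) for $\rho_0=1$:*

(i) *For anisotropic total variation, $\mathrm{EB}(H,0)$ holds on $\Omega$ for some $H$. The warm-up schedule gives $\|x^k-x^\infty\|\le C\|z^0-z^*\|e^{-ck/H}$.*

(ii) *For isotropic total variation, (5) holds on $\Omega$ for some $\tau\in(0,1)$ that depends on the instance. Schedule (21) gives $\|x^k-x^\infty\|=O\big((k^{-1}\log^2k)^{\tau/(1-\tau)}\big)$.*

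PROOF. Both objectives are coercive, and $f_1,f_2$ are finite everywhere. Hence $Z\ne\emptyset$. The functions are piecewise linear-quadratic in case (i) and semialgebraic in case (ii). Apply Proposition 2.1 and Theorem 3.6. □

## 6. CONCLUSION

For solvable problems of the form (1) that satisfy an error bound, the Gauss–Seidel order is worth more than a constant factor. When each matrix has orthonormal rows, over-relaxation alone lowers the worst-case dependence on the error bound constant from $H^2$ to the optimal order $H$. No constant parameters achieve this for the Jacobi scheme. The same gain holds for ADMM with exactly solved subproblems, and for an explicit method with arbitrary matrices. The absolute constants have not been optimized, and we make no claim about numerical performance.
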